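# Envy-freeness at almost maximum Nash product for Borda and Approval scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the allocation of $m$ indivisible goods to $n$ agents whose utilities are derived from their rankings by a scoring vector. We ask whether envy can be eliminated for every profile of rankings, and how much Nash product social welfare this costs. For Borda scores and $m\ge c\,n^{12}\log^2 n$, where $c$ is an absolute constant, we show that every profile admits an envy-free allocation if and only if $n$ divides $m(m+1)/2$. Such an allocation can then be found in polynomial time, and its Nash product is at least $1-O(n^{12}\log^2 m/m)$ times the maximum. In the same range of $m$, without divisibility, this welfare is attained with envy of at most one point, or with no envy and one good left out. The dependence of the loss on $m$ is optimal for envy-free allocations up to the factor $\log^2 m$. We prove a corresponding characterization for $k$-approval scores with $k\ge c\,n^{12}$.

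## 1 Introduction

When indivisible goods are divided, it is common to ask the agents only for rankings and to convert ranks into additive utilities by a scoring vector from voting theory (Baumeister et al. (2017)). Darmann & Schauer (2014) evaluate allocations in this model by the Nash product, which rewards both efficiency and balance. They prove that it can be maximized in polynomial time for Approval scores, and that maximizing it is NP-hard for Borda and Lexicographic scores.

For divisible goods, an allocation of maximum Nash product is envy-free: nobody prefers another agent's bundle to her own. For indivisible goods it is only envy-free up to one good (Caragiannis et al. (2019b)), and under Borda scores one good can be worth $m$ points. Borda and Approval scores, however, are far more regular than arbitrary utilities. This suggests the following question.

*For these scores, can envy be removed entirely, whatever the rankings are, and at what cost in Nash product?*

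There is an obvious obstruction. If all rankings coincide, then the total score must be divisible by the number of agents. We show that with polynomially many positively scored goods this is the only obstruction, and that the cost tends to zero as their number grows.

**Related work and our contribution.** Darmann & Klamler (2016) give conditions under which Borda scores admit *proportional* allocations, a weaker requirement than envy-freeness. For general additive utilities, Caragiannis et al. (2019a) combine high Nash welfare with envy-freeness up to any good (EFX) by leaving goods unallocated. Whether complete EFX allocations always exist for additive utilities is open (see Prakash HV (2026)). For random utilities, envy-free allocations exist with high probability when there are enough goods (Dickerson et al. (2014), Manurangsi & Suksompong (2020)).

The closest worst-case results are due to Gorantla et al. (2023) and Gagushin et al. (2025). The former obtain envy-free allocations when every good comes in sufficiently many copies and a divisibility condition holds. The latter make the bound explicit by rounding a fractional allocation in which agents with different utilities strictly prefer their own bundles. These bounds deteriorate as different utility functions approach each other, so they do not cover all Borda profiles. For two rankings that differ by one adjacent swap, the fractional mechanism of Gagushin et al. (2025) has a margin of $1/(nm)$ points, whereas rounding a single good can cost $m$ points.

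Our theorem needs neither copies of goods nor any assumption on the profile, and it also controls the Nash product. It covers a family of scores that includes Borda, truncated Borda and $k$-approval scores. We keep the plan of rounding a fractional allocation with a margin. The new ingredient is a construction in which, for every pair of agents simultaneously, both the margin and the rounding error are proportional to the distance between the two agents. We also borrow two standard ideas. One is to give an indivisible block to its highest bidder and compensate the others, as in fair division with money (see Halpern & Shah (2019)). The other is to reserve a small set in advance for exact corrections, as in the absorption method (Rödl et al. (2006)).

## 2 Formal Framework

### 2.1 Preliminaries

Let $A=\{1,\dots,n\}$, $n\ge2$, be the agents and let $R$ be a set of $m$ goods. A *profile* specifies a strict ranking of $R$ for each agent. For positive integers $k\le m$ and $\sigma$ with $\sigma\mid k$, the *$(k,\sigma)$-staircase scores* are

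$$u_i(r)=\begin{cases}\lceil \sigma\,(k+1-rank_i(r))/k\rceil&\text{if } rank_i(r)\le k,\\ 0&\text{otherwise.}\end{cases}$$

Thus each of the scores $1,\dots,\sigma$ is used $k/\sigma$ times. Special cases are:

- *$k$-approval scores:* $\sigma=1$.
- *Truncated Borda scores:* $\sigma=k$.
- *Borda scores:* $\sigma=k=m$.

Utilities are additive, and every agent has total score $S=k(\sigma+1)/2$.

An *allocation* $P$ partitions $R$ into bundles $P(1),\dots,P(n)$. Its *Nash product* is $sw_N(P)=\prod_i u_i(P(i))$. Its *envy* is $\max_{i,j}\,[u_i(P(j))-u_i(P(i))]$, and it is *envy-free* if this is $0$.

For $f\in\mathbb R^R$ we write $u_i(f)=\sum_r u_i(r)f(r)$, and $\mathbf 1_X$ is the indicator vector of $X\subseteq R$. A *fractional allocation* of $X$ consists of nonnegative vectors $x_1,\dots,x_n$ with sum $\mathbf 1_X$. Nash product and envy are defined as before.

### 2.2 Problem Definition

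Let $\mathrm{OPT}$ and $\mathrm{OPT}^*$ be the maximum Nash products of an allocation and of a fractional allocation of $R$, respectively. Then $\mathrm{OPT}\le\mathrm{OPT}^*$.

**Definition 2.1** An allocation $P$ of $R$, or of a subset of $R$, is *$\varepsilon$-optimal* if $sw_N(P)\ge(1-\varepsilon)\,\mathrm{OPT}^*$.

We look for envy-free allocations that are $\varepsilon$-optimal for small $\varepsilon$. The guarantee concerns the product itself, not its $n$-th root.

## 3 Envy-freeness and the Nash product

### 3.1 The positive case: staircase scores

We use the following classical result.

**Theorem 3.1** *(Eisenberg & Gale (1959), Varian (1974), Devanur et al. (2008)) Suppose all agents have nonnegative, rational, additive utilities with $u_i(X)>0$. Then a fractional allocation $y$ of $X$ with maximum Nash product can be computed exactly in polynomial time. It is envy-free, and hence $u_i(y_i)\ge u_i(X)/n$.*

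Our main result is the following.

**Theorem 3.2** *Consider $(k,\sigma)$-staircase scores, let $L=1+\lceil\log_2\sigma\rceil$, and suppose that*

$$\varepsilon:=\frac{3\cdot10^6\,n^{12}L^2}{k}\le1 .$$

*For every profile, one can compute in polynomial time*

*(a) an $\varepsilon$-optimal allocation with envy at most $1$;*

*(b) if $n\mid S$, an $\varepsilon$-optimal envy-free allocation;*

*(c) if $\sigma\ge n$, an $\varepsilon$-optimal envy-free allocation of all goods but one.*

Throughout the proof we use the parameters

$$T=2n^4\sigma,\qquad z=225\,n^5L,\qquad K=300\,n^3z,\qquad N=6n^2KL .$$

Since $N=405000\,n^{10}L^2$, we have

$$7n^2N/k\le\varepsilon\le 1,\quad\text{and in particular}\quad N<k/4. \tag{1}$$

We add to $R$ a further $k$ goods that have score $0$ for everybody. Deleting them at the end changes no utility.

For agents $i,j$, goods $r,r'$ and a set $Q\subseteq R$, put

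$$\det\nolimits_{ij}(r,r')=u_i(r)u_j(r')-u_i(r')u_j(r),\qquad \Delta_{ij}(Q)=\max_{r,r'\in Q}|\det\nolimits_{ij}(r,r')| .$$

The quantity $\Delta_{ij}$ will serve as the distance between two agents. Two lemmas prepare the construction.

**Lemma 3.3** *Let $Q\subseteq R$ with $|R\setminus Q|<k/4$.*

*(i) For every agent $i$ and integer $1\le d\le\lceil\sigma/2\rceil$ there are $r,r'\in Q$ with $u_i(r)-u_i(r')=d$.*

*(ii) If $u_i$ and $u_j$ differ somewhere on $Q$, then $\Delta_{ij}(Q)\ge\sigma/12$.*

**Proof.** (i) Agent $i$ gives each score $0,\dots,\sigma$ to at least $k/\sigma$ goods. So fewer than $\sigma/4$ scores are missing from $Q$. There are $\sigma-d+1>\sigma/2$ pairs of scores $(s,s+d)$, and each score lies in at most two of them. Hence some pair is present.

(ii) Suppose $\Delta_{ij}(Q)<\sigma/12$. By (i) there is $r'\in Q$ with $u_j(r')\ge\sigma/2$. With $\lambda=u_i(r')/u_j(r')$ we get

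$$|u_i(r)-\lambda u_j(r)|<1/6\qquad\text{for all }r\in Q.$$

Write $\lambda=\nu+\theta$ with $\nu$ a nonnegative integer and $|\theta|\le1/2$. By (i) for agent $j$, the number $\theta d$ is at distance less than $1/3$ from an integer for each $1\le d\le\lceil\sigma/2\rceil$.

For $d=1$ this gives $|\theta|<1/3$. If $|\theta d|<1/3$ and $d<\lceil\sigma/2\rceil$, then $|\theta(d+1)|<2/3$, and hence $|\theta(d+1)|<1/3$. By induction, $|\theta|\sigma<2/3$.

Thus the integer $u_i(r)-\nu u_j(r)$ has absolute value less than $1$, so $u_i=\nu u_j$ on $Q$. By (i) for agent $i$ and $d=1$, we have $\nu=1$. So $u_i$ and $u_j$ agree on $Q$. ◊

Given $Q$, call two agents equivalent if their utilities agree on $Q$. We denote the resulting *classes* by $\alpha,\beta,\dots$, their sizes by $n_\alpha$, and their utility functions on $Q$ by $u_\alpha$. Order the classes arbitrarily. For classes $\alpha<\beta$ and residues $a$ modulo $n_\alpha$ and $b$ modulo $n_\beta$, the *type* $(\alpha,\beta,a,b)$ is the set

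$$\{r\in Q:\ u_\alpha(r)\equiv a \ (\mathrm{mod}\ n_\alpha),\ \ u_\beta(r)\equiv b\ (\mathrm{mod}\ n_\beta)\}.$$

There are $\sum_{\alpha<\beta}n_\alpha n_\beta\le n^2/2$ types.

**Lemma 3.4** *In polynomial time one can partition $R$ into sets $C$ and $Q$, with $|C|\le4n^2KL+n^7$, such that the following hold.*

*(Q1) Whenever $\Delta_{ij}(Q)>0$, one has $2K$ disjoint pairs $\{r,r'\}\subseteq Q$ with $|\det_{ij}(r,r')|\ge\Delta_{ij}(Q)/2$.*

*(Q2) Every nonempty type contains at least $n^4$ goods.*

**Proof.** Start with $Q=R$ and apply the following rules until neither changes $Q$.

1. For agents $i,j$ with $\Delta_{ij}(Q)>0$, greedily choose a maximal family of disjoint pairs with $|\det_{ij}|\ge\Delta_{ij}(Q)/2$. If it has fewer than $2K$ pairs, move all its goods to $C$.
2. If a nonempty type has fewer than $n^4$ goods, move them to $C$.

By maximality, each removal under Rule 1 more than halves $\Delta_{ij}(Q)$. This integer never increases and is initially at most $\sigma^2<4^L$. So Rule 1 removes at most $(n^2/2)\cdot2L\cdot4K$ goods in total.

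As $Q$ shrinks, classes can only merge, so at most $n$ partitions into classes occur. For each partition, each type is emptied at most once. So Rule 2 removes at most $n^7$ goods. ◊

**Proof of Theorem 3.2.** Fix $C$ and $Q$ as in Lemma 3.4, and let $D_{ij}=\Delta_{ij}(Q)/\sigma$. By Lemma 3.3,

$$D_{ij}=0\ \text{ within a class},\qquad D_{ij}\ge 1/12\ \text{ between classes}. \tag{2}$$

The set $C$ will never be split. Since $u_i(C)=S-u_i(Q)$, agents of the same class therefore agree on the value of every bundle we consider. The proof has six steps.

**STEP 1: Reserving goods.** Call two agents $i,j$ *close* if $16zD_{ij}\le T$. Let $\Lambda$ be a minimum spanning forest of the graph of close pairs, where $e=\{i,j\}$ has weight $D_e=D_{ij}$. Any close pair $i,j$ is joined in $\Lambda$ by a path whose edges all have weight at most $D_{ij}$. In particular, by (2), the edges of weight $0$ form a spanning tree of each class.

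We reserve a set $Z\subseteq Q$, consisting of two kinds of goods, and assign it provisionally.

*Residue goods.* From every nonempty type $(\alpha,\beta,a,b)$ take $n_\alpha n_\beta\le n^2/4$ goods and give them to a member of $\alpha$. These are at most $n^4/8$ goods in total, so by (Q2) the choices can be made disjoint.

*Switches.* Let $e=\{i,j\}$ be an edge of $\Lambda$, with $i\in\alpha$ designated as its first endpoint and $j\in\beta$. Put $q_e=n_\alpha n_\beta$ if $\alpha\ne\beta$, and $q_e=1$ otherwise.

For an integer $p\ge0$ with $2^p\le\lceil\sigma/2\rceil$, a *switch of order $p$* consists of $q_e$ disjoint pairs $(r,r')$ with $u_i(r)-u_i(r')=2^p$, whose differences $u_j(r)-u_j(r')$ are all congruent modulo $n_\beta$. To find one, pick $q_en_\beta$ disjoint pairs of unreserved goods by Lemma 3.3(i) and apply the pigeonhole principle.

In a *positive* switch, $i$ holds the goods $r'$ and $j$ holds the goods $r$. In a *negative* switch it is the other way round. *Flipping* a switch exchanges these goods and changes the utility of $i$ by $\pm q_e2^p$.

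Let $p^*$ be the largest admissible order, so that $p^*<L$ and $2^{p^*}>\sigma/4$. For each sign, reserve one switch of each order $p<p^*$ and $\lfloor 7T/(q_e2^{p^*})\rfloor$ switches of order $p^*$. Binary expansion yields the following property.

> (F) For every multiple $t$ of $q_e$ with $|t|\le7T$, flipping suitable switches of $e$ changes the utility of $i$ by exactly $t$. The utility of $j$ changes by $-t$ if $\alpha=\beta$, and by a multiple of $n_\beta$ if $\alpha\neq\beta$.

The switches of $e$ contain $z_e\le4q_e(L+56n^4/q_e)\le225\,n^4L$ goods. As $\Lambda$ has at most $n-1$ edges,

$$|Z|+n^2+1\le z. \tag{3}$$

Next, for every two agents in different classes, select $K$ of their $2K$ pairs from (Q1) that avoid $Z$. This is possible because $|Z|\le K$. Let $B$ be the union of all selected pairs, so $|B|\le n^2K$, and let $F=Q\setminus(Z\cup B)$. Then

$$|R\setminus F|+n^3\le 4n^2KL+n^7+z+n^2K+n^3\le N.$$

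Constructing a switch temporarily uses at most $n^3$ goods. So by (1), all our applications of Lemma 3.3 were legitimate.

**STEP 2: A fractional allocation with a margin.** Since $S\ge k\sigma/2$, we have $u_i(F)\ge S-N\sigma\ge S/2$. Define the rescaled utilities $w_i=\frac{S}{u_i(F)}\,u_i$. Then $u_i\le w_i\le2u_i$ and $w_i(F)=S$. For $r\in Q$,

$$|w_i(r)-w_j(r)|=\frac{S\,\bigl|\sum_{r'\in F}\det_{ij}(r,r')\bigr|}{u_i(F)\,u_j(F)}\le\frac{8k\,\Delta_{ij}(Q)}{S}\le16D_{ij}, \tag{4}$$

because at most $2k$ goods $r'$ have a positive score for $i$ or $j$.

*The set $B$.* Let $i<j$ be in different classes. Order each of their $K$ selected pairs $(r,r')$ so that $\det_{ij}(r,r')>0$, and put

$$f^{ij}(r)=\frac{u_i(r')+u_j(r')}{2\sigma},\qquad f^{ij}(r')=-\frac{u_i(r)+u_j(r)}{2\sigma}.$$

Let $f^{ij}$ vanish elsewhere. Its entries lie in $[-1,1]$. Each pair contributes $\det_{ij}(r,r')/(2\sigma)$ to $u_i(f^{ij})$, and the negative of this to $u_j(f^{ij})$. Hence

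$$u_i(f^{ij})=-u_j(f^{ij})\ge KD_{ij}/4.$$

For each of these vectors $f$ and each agent $\ell$, let $s_\ell(f)=1$ if $u_\ell(f)\ge0$, and $s_\ell(f)=-1$ otherwise. Let $\bar s(f)$ be the mean of these $n$ signs. Define

$$y^B_\ell=\frac1n\mathbf 1_B+\frac1{n^3}\sum_f\bigl(s_\ell(f)-\bar s(f)\bigr)f .$$

There are at most $n^2/2$ vectors $f$, so $y^B_\ell\geq 0$, and $y^B$ is a fractional allocation of $B$. For all agents $i,j$,

$$u_i(y^B_i)-u_i(y^B_j)=\frac1{n^3}\sum_f\bigl(s_i(f)-s_j(f)\bigr)u_i(f)\ \ge\ \frac{KD_{ij}}{2n^3}=150\,zD_{ij}. \tag{5}$$

Indeed, every summand is nonnegative. If $D_{ij}>0$, the vector belonging to $\{i,j\}$ contributes at least $KD_{ij}/2$ to the sum.

*The sets $C$ and $F$.* Give $C$ to an agent $h$ who maximizes $w_h(C)$. Let $G_i$ be the set of goods of $C\cup Z$ now held by $i$. Put

$$\gamma=\max_i w_i(G_i),\qquad \tau_i=\frac{\gamma-w_i(G_i)}{S},\qquad\eta=\sum_i\tau_i .$$

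As $\gamma\le2\sigma N$, we have $\eta\le4nN/k<1$. Let $y^F$ be the fractional allocation of $F$ from Theorem 3.1. Then

$$x_i=\mathbf 1_{G_i}+\tau_i\mathbf 1_F+(1-\eta)\,y_i^F+y_i^B$$

defines a fractional allocation of $R$.

Under $w_i$, the first two terms of $x_j$ are worth $\gamma+w_i(G_j)-w_j(G_j)$. For $j=i$ this equals $\gamma$. In general it is at most $\gamma+16zD_{ij}$, by (3), (4) and the choice of $h$. Since $y^F$ is envy-free, (5) gives

$$w_i(x_i)-w_i(x_j)\ge134\,zD_{ij}\qquad\text{for all }i,j. \tag{6}$$

Applying (6) in both directions shows that $w_i(x_i)$ is the same for all members $i$ of a class.

**STEP 3: Rounding and congruences.** Consider the fractional allocations $x'$ that agree with $x$ on $C\cup Z$ and satisfy $u_i(x'_j)=u_i(x_j)$ for all $i,j$. In the variables belonging to $B\cup F$, they form a nonempty polytope given by nonnegativity and $|B\cup F|+n^2$ equations. Let $x'$ be a vertex. It has at most $|B\cup F|+n^2$ positive variables, so it splits at most $n^2$ goods. Give each split good to an arbitrary agent, and call the resulting allocation $P$.

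In case (c), also withdraw a good $r_0\in F$ with $u_h(r_0)>0$ and $u_h(r_0)\equiv S \pmod n$. Such a good exists, because $R$ contains at least $\lfloor\sigma/n\rfloor k/\sigma\ge k/(2n)>N$ goods with such a score.

Write $U_\alpha=\sum_{i\in\alpha}u_i(P(i))$. In cases (b) and (c) we now move residue goods so that

$$n_\alpha\mid U_\alpha\qquad\text{for every class }\alpha. \tag{7}$$

Let $\Gamma=\bigoplus_\alpha\mathbb Z/n_\alpha\mathbb Z$, with standard generators $\mathbf e_\alpha$, and let $U=\sum_\alpha U_\alpha\mathbf e_\alpha$. Moving a residue good of type $(\alpha,\beta,a,b)$ to a member of $\beta$ adds $b\,\mathbf e_\beta-a\,\mathbf e_\alpha$ to $U$. The order of this element divides $n_\alpha n_\beta$. So the reserved goods suffice to add any element of the subgroup $H$ generated by these elements over all nonempty types. It remains to show that $U\in H$.

We compute in $\Gamma/H$. There,

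$$u_\alpha(r)\,\mathbf e_\alpha=u_\beta(r)\,\mathbf e_\beta\qquad\text{for all }r\in Q\text{ and all classes }\alpha,\beta. \tag{8}$$

By Lemma 3.3(i), two goods of $Q$ have $u_\alpha$-scores differing by $1$. Subtracting their equations (8) shows that $\mathbf e_\alpha$ is a multiple of $\mathbf e_\beta$. Thus $n_\beta\mathbf e_\alpha=0$ for all $\beta$, and summing over $\beta$ gives $n\,\mathbf e_\alpha=0$.

Now let $\alpha$ be the class of $h$. By (8), and since $h$ holds $C$, every allocated good $r$ contributes $u_h(r)\mathbf e_\alpha$ to $U$. Hence $U=S\,\mathbf e_\alpha=0$ in case (b), and $U=(S-u_h(r_0))\,\mathbf e_\alpha=0$ in case (c).

So (7) can be achieved. The required moves are found by solving a system of linear equations over the integers, which takes polynomial time (Kannan & Bachem (1979)). In case (a) we move no residue goods.

From now on let $\delta_i=w_i(P(i))-w_i(x_i)$, always with respect to the current $P$. At present $P$ differs from $x'$ on at most $n^2+1+n^4/8\le n^4/2$ goods. Each contributes at most $4\sigma$ to $\sum_i|\delta_i|$, so

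$$\sum_i|\delta_i|\le T. \tag{9}$$

**STEP 4: Balancing.** The bound (9) may be far larger than the margin (6). We flip switches to obtain

$$|\delta_i-\delta_j|\le100\,zD_{ij}\qquad\text{for all }i,j\text{ in different classes}. \tag{10}$$

For $W\subseteq A$, let $\bar\delta(W)$ be the mean of $\delta$ on $W$, and let $\Phi(W)=\sum_{\ell\in W}|\delta_\ell-\bar\delta(W)|$. For an edge $e$ of $\Lambda$ of positive weight, put $\kappa_e=q_e+16z_eD_e$. For every $D\ge1/12$,

$$\sum_{e:\ 0<D_e\le D}\kappa_e\le n^3/4+16zD\le17zD. \tag{11}$$

Since edges join close agents, (11) shows that the sum of all $\kappa_e$ is at most $2T$.

*Between classes.* We process the edges of positive weight from the heaviest to the lightest, and delete each once it is processed. Let $e=\{i,j\}$ be the current edge, with first endpoint $i$. Let $W$ be its component in the current forest, and let $W_1\ni i$ and $W_2\ni j$ be the two parts left by deleting $e$. Put

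$$\omega=-\sum_{\ell\in W_1}\bigl(\delta_\ell-\bar\delta(W)\bigr)=\sum_{\ell\in W_2}\bigl(\delta_\ell-\bar\delta(W)\bigr).$$

Apply (F), with $t$ a multiple of $q_e$ nearest to $\omega\,u_i(F)/S$. We check below that $|t|\le7T$.

Then $\delta_i$ changes by $\omega+\xi_1$ with $|\xi_1|\le q_e$. At most $z_e$ goods pass between $i$ and $j$. So by (4), $\delta_j$ changes by $-\omega+\xi_2$ with $|\xi_2|\le\kappa_e$. For $g=1,2$ it follows that

$$|\bar\delta_{\rm new}(W_g)-\bar\delta_{\rm old}(W)|=\frac{|\xi_g|}{|W_g|}\le\kappa_e \tag{12}$$

and

$$\Phi_{\rm new}(W_g)\le\sum_{\ell\in W_g}|\delta_{\ell,\rm old}-\bar\delta_{\rm old}(W)|+|\omega|+2|\xi_g|\le\Phi_{\rm old}(W)+2\kappa_e .$$

In the last inequality we bounded $|\omega|$ by its expression as a sum over the other part.

By (9), every component initially has $\Phi\le2T$. Hence every component that ever arises has $\Phi\le6T$. In particular $|t|\le|\omega|+q_e\le7T$ at each step, as (F) requires.

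At the end, the components are the classes. Let $i\in\alpha$ and $j\in\beta$ with $\alpha\neq\beta$.

*Case I: $i$ and $j$ are close.* They were separated by the deletion of an edge on their path in $\Lambda$. This edge, and all edges processed later, have weight at most $D_{ij}$. By (11) and (12), both $\bar\delta(\alpha)$ and $\bar\delta(\beta)$ are within $17zD_{ij}$ of the mean that their last common component had.

*Case II: $i$ and $j$ are not close.* By (9) and (12), both means have absolute value at most $3T<48zD_{ij}$.

In both cases, $|\bar\delta(\alpha)-\bar\delta(\beta)|\le96\,zD_{ij}$. By (F), each $U_\alpha$ has changed by a multiple of $n_\alpha$. So (7) still holds in cases (b) and (c).

*Within classes.* For each class $\alpha$, assign to its members targets from $\{\lfloor U_\alpha/n_\alpha\rfloor,\lceil U_\alpha/n_\alpha\rceil\}$ that sum to $U_\alpha$. Since $w_i(x_i)$ is constant on $\alpha$,

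$$\sum_{i\in\alpha}\bigl|u_i(P(i))-U_\alpha/n_\alpha\bigr|\le\Phi(\alpha)\le6T .$$

On the spanning tree of $\alpha$ there is a unique flow of utility that takes every member to her target. It is integral and carries at most $6T+n\le7T$ on each edge. The switches of these edges have not been used yet, so (F) realizes the flow.

The class means are unchanged, and every $\delta_i$ is now within $2$ of its class mean. As $4\le4zD_{ij}$ by (2), this proves (10).

**STEP 5: Envy.** Members of one class agree on the value of every bundle, and their utilities differ by at most $1$. Under (7) their utilities are equal. So envy within a class is at most $1$ in case (a), and $0$ in cases (b) and (c).

Let $i,j$ be in different classes, and put $v=\mathbf 1_{P(j)}-x'_j$. By (3), $v$ has at most $z$ nonzero entries. They belong to goods of $Q$ and lie in $[-1,1]$. Moreover, $w_j(v)=\delta_j$. By (6), (10) and (4),

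$$\begin{aligned}w_i(P(i))-w_i(P(j))&=\bigl[w_i(x_i)-w_i(x_j)\bigr]+\bigl[\delta_i-\delta_j\bigr]-\bigl[w_i(v)-w_j(v)\bigr]\\&\ge(134-100-16)\,zD_{ij}>0 .\end{aligned}$$

So there is no envy between classes.

**STEP 6: The Nash product.** By Theorem 3.1, an optimal fractional allocation of $R$ gives every agent at least $S/n\ge k\sigma/(2n)$. Restricting it to $F$ costs each agent at most $N\sigma$. Therefore

$$\prod_i u_i(y^F_i)\ge(1-2nN/k)^n\,\mathrm{OPT}^* .$$

The part of $x'_i$ in $B\cup F$ is worth at least $(1-\eta)u_i(y^F_i)$ to agent $i$. On $B\cup F$, the final allocation differs from $x'$ on at most $n^2+1$ goods. Also, $u_i(y_i^F)\ge u_i(F)/n\ge k\sigma/(4n)$. Hence

$$u_i(P(i))\ge\Bigl(1-\eta-\frac{4n(n^2+1)}{k}\Bigr)u_i(y_i^F)\ge(1-5nN/k)\,u_i(y^F_i).$$

By Bernoulli's inequality and (1),

$$sw_N(P)\ge(1-7n^2N/k)\,\mathrm{OPT}^*\ge(1-\varepsilon)\,\mathrm{OPT}^*.$$

The construction uses only greedy selections, a spanning forest, Theorem 3.1, linear programming and integer linear equations. So it runs in polynomial time. □

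**Corollary 3.5** *There is an absolute constant $c$ such that the following hold.*

*(i) For Borda scores with $m\ge c\,n^{12}\log^2n$, every profile admits an envy-free allocation if and only if $n\mid m(m+1)/2$.*

*(ii) For Borda scores with $m\ge c\,n^{12}\log^2n$, every profile admits an allocation with envy at most $1$, and an envy-free allocation of all goods but one.*

*(iii) For $k$-approval scores with $k\ge c\,n^{12}$, every profile admits an envy-free allocation if and only if $n\mid k$.*

*These allocations can be computed in polynomial time so as to be $\varepsilon$-optimal, with $\varepsilon=O(n^{12}\log^2m/m)$ in (i) and (ii), and $\varepsilon=O(n^{12}/k)$ in (iii).*

**Proof.** If all rankings coincide, every bundle of an envy-free allocation has value $S/n$, so $n\mid S$. The rest is Theorem 3.2. □

Under Borda scores every good is worth at least one point. So the first allocation in (ii) is EFX: any envy disappears when any one good is removed from the envied bundle. It also gives each agent at least $\lfloor S/n\rfloor$, and hence at least her maximin share.

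### 3.2 The negative cases: loss of welfare, few goods, and Lexicographic scores

First, the dependence of the loss on $k$ in Theorem 3.2(b) is optimal for $k$-approval scores. For Borda scores it is optimal up to the factor $\log^2m$. This holds even against the weaker benchmark $\mathrm{OPT}$.

**Theorem 3.6** *In each of the following cases $n\mid S$, and there is a profile in which every envy-free allocation $P$ satisfies the stated bound.*

*(i) For $k$-approval scores with $n=3$, $k\equiv3\pmod 6$ and $m=2k$:* $\ sw_N(P)\le\bigl(1-\frac2{k+1}\bigr)\mathrm{OPT}$.

*(ii) For Borda scores with $n=6$ and $m\equiv8\pmod{12}$:* $\ sw_N(P)\le\bigl(1-\frac4m+O(m^{-2})\bigr)\mathrm{OPT}$.

**Proof.** (i) Agents 1 and 2 approve one half of the goods, and agent 3 approves the other half. Then $\mathrm{OPT}=k(k^2-1)/4$. Envy-freeness forces agents 1 and 2 to have equal utilities, so $sw_N(P)\le k(k-1)^2/4$.

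(ii) Write $m=2p$, so that $p\equiv4\pmod 6$ and $6\mid S=p(2p+1)$. Split $R$ into two halves, each with a fixed internal order. Agents 1, 2, 3 rank the first half on top, and agents 4, 5, 6 rank the second half on top. Each good is worth exactly $p$ more to the trio that prefers it than to the other trio.

A trio values its preferred half at $V=p(3p+1)/2$, which is not divisible by $3$. In an envy-free allocation the members of a trio have equal utilities. So some good goes to the trio that values it less, and the utilities sum to at most $2V-p$. By the inequality of arithmetic and geometric means,

$$sw_N(P)\le(V/3)^6\Bigl(1-\frac1{3p+1}\Bigr)^6=(V/3)^6\Bigl(1-\frac4m+O(m^{-2})\Bigr).$$

On the other hand, let each trio pick in turns from its preferred half. The resulting utilities sum to $2V$, and each is within $m$ of $V/3=\Theta(m^2)$. Hence $\mathrm{OPT}\ge(V/3)^6(1-O(m^{-2}))$. □

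Second, a number of goods linear in $n$ does not suffice. The proof adapts the first-moment argument of Manurangsi & Suksompong (2020) to rankings and to our divisibility condition.

**Theorem 3.7** *For infinitely many $n$ there are an $m=\Theta(n\log n/\log\log n)$ with $n\mid m(m+1)/2$ and a profile in which, under Borda scores, every allocation has envy greater than $m/2$.*

**Proof.** Let $n=q(q+1)/2$ with $q$ large. Let $t$ be the largest even integer not exceeding $\ln n/(3\ln\ln n)$, and put $m=tn+q$. Then

$$m(m+1)/2=\tfrac t2\,n\,(tn+2q+1)+n$$

is divisible by $n$. Choose the rankings independently and uniformly at random.

Fix an allocation, and call an agent *poor* if she receives at most $t$ goods. At least $(n-q)/(t+1)$ agents are poor, and each of them has utility at most $tm$. Over the other agents, the numbers $|P(i)|-t$ sum to at least $q$. So we can fix $\ell=\lceil q/(t+1)\rceil$ disjoint sets of $t+1$ goods, each contained in a single bundle.

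Call a score *high* if it exceeds $m-m/(2t+2)$. If a poor agent gives high scores to all goods in one of these sets, her envy exceeds $m/2$.

Reveal her scores for these at most $q+t$ goods one at a time. Whatever has been revealed so far, the next score is high with probability at least

$$\frac1{2t+2}-\frac{q+t}{m}\ge\frac1{4t+4}.$$

So each set is entirely high with conditional probability at least $\rho=(4t+4)^{-(t+1)}\ge n^{-1/3-o(1)}$. The probability that the fixed allocation has envy at most $m/2$ is therefore at most

$$\exp\Bigl(-\rho\,\ell\,\frac{n-q}{t+1}\Bigr)\le\exp\bigl(-n^{7/6-o(1)}\bigr).$$

There are only $n^m=\exp(n^{1+o(1)})$ allocations, so a union bound completes the proof. □

Finally, Theorem 3.2 has no counterpart for Lexicographic scores $u_i(r)=2^{m-rank_i(r)}$. Let all rankings coincide. Distinct bundles then have distinct values, so envy-freeness is impossible unless every good is withheld. Moreover, for $n\ge3$ and $m\ge2$, every allocation has envy greater than $2^{m-2}$. The holder of the top good has at least $2^{m-1}$, and the other agents share less than that.

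## 4 Conclusion

For Borda and $k$-approval scores with polynomially many positively scored goods, the unanimous profile decides whether envy-freeness can be guaranteed. If it admits an envy-free allocation, then so does every profile. For a fixed number of agents, the relative loss in Nash product is then $O(\log^2m/m)$ and $O(1/k)$, respectively.

We have not optimized the exponent of $n$. For Borda scores, the number of goods needed lies between the orders $n\log n/\log\log n$ (for infinitely many $n$) and $n^{12}\log^2n$, and closing this gap remains open. It would also be interesting to know whether, when goods are plentiful but $n\nmid S$, the profiles that admit an envy-free allocation can be recognized in polynomial time.
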